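# A Short Convergence Proof for Packing-guided Search in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for partially observable Markov decision processes (POMDPs) often represent beliefs by weighted particles. The AdaOPS planner of Wu et al. also merges branches whose weights are close. Their convergence theorem covers the search run to completion without resampling, with finitely many actions, bounded rewards, and importance weights at most $d_{\max}$. We give a short proof whose only outside tool is the bounded differences inequality. When the discount satisfies $\gamma\ge 1/4$, or when $d_{\max}\ge\sqrt2$, we obtain the theorem with its original parameters and exponent, and with a smaller prefactor that involves no packing number. In the remaining range we obtain it with the exponent halved. A counterexample shows that the printed statement is false in part of that range, and that no larger constant factor works throughout it.

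## 1 Introduction

An agent in a POMDP cannot see its state, so it plans over beliefs, which are distributions on states. In large problems, a belief is replaced by weighted particles, and the search branches only on sampled observations. Adaptive Online Packing-guided Search (AdaOPS) [1] shrinks the search tree further by merging siblings whose weight vectors are within distance $\delta$.

Wu et al. [1, Theorem 1] bound the error of the resulting root value by comparing every node with its true posterior. This takes three statistical estimates at each action node and two more for each merged branch. All of them rest on an imported inequality for self-normalized importance sampling [2]. An approximate Lipschitz lemma transfers closeness of weights to closeness of true values, and packing numbers control a union bound over the tree.

We compare the tree with a single intermediate function, the optimal value of the particle system itself. This function is exactly Lipschitz in the weights, so merging has a deterministic cost. The unmerged backup is exactly unbiased for it. It is also homogeneous in the weights, so it can be compared with the true value without self-normalizing. The imported inequality, the approximate Lipschitz lemma and the packing numbers all become unnecessary.

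We work under the assumptions of [1]: no resampling, complete search, finitely many actions, and bounded rewards and importance weights. Our bound implies the original one whenever $\gamma\ge1/4$ or $d_{\max}\ge\sqrt2$. If both conditions fail, our exponent is half the printed one. Some such change is necessary, because the printed statement is false for $1<d_{\max}<\sqrt2$ and small $\gamma$.

## 2 Background

### 2.1 POMDPs

A POMDP has an action set $\mathcal A$, a transition kernel $T(\cdot\mid s,a)$, an observation density $Z(o\mid s',a)$, a reward $R(s,a)$, a discount $\gamma\in(0,1)$ and an initial belief $b_0$. Put $R_{\max}=\|R\|_\infty$, $V_{\max}=R_{\max}/(1-\gamma)$ and $R(b,a)=\int R(s,a)\,b(\mathrm ds)$. Write $b_h$ for the posterior after a history $h=(a_0,o_1,\dots,a_{d-1},o_d)$. The optimal value satisfies $|V^*|\le V_{\max}$ and

$$V^*(b_h)=\max_a\Big\{R(b_h,a)+\gamma\int \Pr(o\mid b_h,a)\,V^*(b_{hao})\,\mathrm do\Big\}.$$

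### 2.2 Particle Filters

Let $\mathcal Q$ be the law of the state trajectory $x=(x_0,\dots,x_d)$ under $b_0$ and the actions of $h$. Define

$$L_h(x)=\prod_{k=1}^d Z(o_k\mid x_k,a_{k-1}),\qquad p(h)=\mathbb E_{\mathcal Q}L_h .$$

When $0<p(h)<\infty$, the importance weight is $W_h=L_h/p(h)$, and Bayes' rule gives

$$\mathbb E_{\mathcal Q}W_h=1,\qquad \mathbb E_{\mathcal Q}\big[W_h(x)R(x_d,a)\big]=R(b_h,a).\tag{1}$$

A particle belief $(\mathbf s,w)$ consists of states $\mathbf s=(s_1,\dots,s_N)$ and weights $w\in[0,\infty)^N$. To *expand* it with action $a$, draw $s_i'\sim T(\cdot\mid s_i,a)$ and then $o_i\sim Z(\cdot\mid s_i',a)$, independently over $i$. The updated weights for an observation $o$ are

$$w^o_i=w_iZ(o\mid s_i',a),\qquad \bar w^o=w^o/\|w^o\|_1\quad(\text{if }w^o\ne0).$$

### 2.3 Belief Packing

The root $\bar b_0$ of AdaOPS has $N$ independent samples from $b_0$, each of weight $1/N$. After a node $v=(\mathbf s,w)$ is expanded with $a$, the packing assigns to each $j$ with $w_j>0$ a child $v_{a,j}=(\mathbf s',\bar w^{o_{k(j)}})$ such that

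$$\|\bar w^{o_{k(j)}}-\bar w^{o_j}\|_1\le\delta.\tag{2}$$

Several indices may share a child. The assignment is greedy: the observations are scanned in order, and each joins the first existing child within distance $\delta$, or starts a new child if there is none. Values are backed up by

$$\hat V(v)=\max_a\sum_j w_j\big[R(s_j,a)+\gamma\hat V(v_{a,j})\big].\tag{3}$$

At the maximum depth $D$, $\hat V$ is the heuristic lower bound. Terms with $w_j=0$ are omitted from such sums throughout.

### 2.4 Bounded Differences

Let $X$ be a function of independent variables that changes by at most $2c_i$ when the $i$-th variable changes. The bounded differences inequality [3, 4] states that, for all real $\beta$ and all $y\ge0$,

$$\mathbb E e^{\beta(X-\mathbb EX)}\le e^{\beta^2\sum_i c_i^2/2},\qquad \Pr(X\le\mathbb EX-y)\le e^{-y^2/(2\sum_i c_i^2)}.\tag{4}$$

We also use Markov's inequality in the following form. Suppose a variable $X$ and an event $\Omega$ satisfy $\mathbb E[\mathbb I_\Omega e^{\beta X}]\le Ke^{|\beta|c+\beta^2\sigma^2/2}$ for all real $\beta$. Taking $\beta=\pm\sqrt{2u}/\sigma$ gives, for $u>0$,

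$$\Pr\big(\Omega\cap\{|X|>c+\sigma\sqrt{2u}\}\big)\le2Ke^{-u}.\tag{5}$$

### 2.5 Related Work

The proof in [1] combines the Lipschitz property of exact belief values [5] with the analysis of POWSS [2], which extends sparse sampling [6] to weighted particles. We know of no other proof of the AdaOPS theorem. Both [1] and [2] treat a node's observations as fixed, although the particles themselves generate them. Kong and Indelman [7] discuss this kind of dependence and design a different planner to avoid it. Our proof accounts for it without changing the sampler.

Using a particle belief MDP as a bridge between a planner and a POMDP is due to Lim et al. [8]. Our intermediate function is the finite-horizon value of the version used by Caduri Kalif and Indelman [9]. They prove Lipschitz continuity of its optimal value [9, Lemma 4], also working with unnormalized weights. Our Lemma 1 is a form of that fact, and we include its proof.

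Viewing importance weights as the exact posterior of a hidden index is familiar in Monte Carlo inference [10, 11]. Bounding a maximum by a sum of exponentials, as in our Lemma 2, is the standard device behind Massart's lemma [12]. Our contribution is the combination of these ideas into a proof for AdaOPS, together with the correction of the exponent.

## 3 Method

For weights that need not sum to one, set $U_D=0$ and

$$U_d(\mathbf s,w)=\max_a\Big\{\sum_i w_iR(s_i,a)+\gamma\,\mathbb E_{\mathbf s'}\int U_{d+1}(\mathbf s',w^o)\,\mathrm do\Big\}.\tag{6}$$

To interpret this, imagine an agent that watches all $N$ particles move but does not know which one produces its rewards and observations. The normalized weights are its exact belief about that index, and $U_d$ is its optimal value.

We split the error at the root as

$$\hat V(\bar b_0)-V^*(b_0)=\big[U_0(\bar b_0)-V^*(b_0)\big]+\big[\hat V(\bar b_0)-U_0(\bar b_0)\big].$$

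Each bracket is the difference of two Bellman recursions with the same transitions and different rewards. One lemma reduces both brackets to fixed action sequences. The first then becomes a centered average of independent variables, and the second a martingale. Each also carries a bounded error from truncation or merging.

## 4 Theoretical Analysis

This section states the results. Appendix A contains the proofs. We need three properties of $U_d$.

**Lemma 1.** For $0\le d\le D$, $w,w'\in[0,\infty)^N$ and $c\ge0$:

1. $U_d(\mathbf s,cw)=c\,U_d(\mathbf s,w)$.
2. $|U_d(\mathbf s,w)-U_d(\mathbf s,w')|\le V_{\max}\|w-w'\|_1$. In particular, $|U_d(\mathbf s,w)|\le V_{\max}\|w\|_1$.
3. If $w_i=0$, then $U_d(\mathbf s,w)$ does not depend on $s_i$.

The assumptions of the theorem are those of [1]:

1. No resampling takes place after the root is drawn.
2. $R$ is bounded and Borel measurable.
3. Upper bounds start at $+\infty$, and lower bounds start in $[-V_{\max},V_{\max}]$.
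4. $\mathcal A$ is finite, and states and observations are continuous. (Of the continuity, we use only that observations have densities.)
5. For every history $h$ of length less than $D$, we have $W_h\le d_{\max}$, that is, $L_h\le d_{\max}\,p(h)$, $\mathcal Q$-almost everywhere.

As in [1], $\hat V(\bar b_0)$ is the root value when the search terminates. Both it and $V^*(b_0)$ lie in $[-V_{\max},V_{\max}]$, so there is nothing to prove for $\epsilon\ge2V_{\max}$.

**Theorem 1.** Let Assumptions 1–5 hold and let $0<\epsilon<2V_{\max}$. Set

$$\delta=\frac{(1-\gamma)^2\epsilon}{3\gamma R_{\max}},\quad \lambda=\frac{(1-\gamma)\epsilon}{3(1+5\gamma/2)},\quad D=\Big\lceil\log_\gamma\frac{(1-\gamma)\epsilon}{6R_{\max}}\Big\rceil,\quad t_{\max}=\frac{(1-\gamma)\lambda}{R_{\max}d_{\max}}-\frac1{\sqrt N}.$$

Let $\kappa=1$ if $\gamma\ge1/4$ or $d_{\max}\ge\sqrt2$, and let $\kappa=1/2$ otherwise. Then $|V^*(b_0)-\hat V(\bar b_0)|\le\epsilon$ with probability at least

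$$1-15N|\mathcal A|^D\exp(-\kappa Nt_{\max}^2).\tag{7}$$

The probability printed in [1] is

$$1-15|\mathcal A|N\big(|\mathcal A|\min(N,P^\delta_{\max})\big)^D\exp(-Nt_{\max}^2),\tag{8}$$

where $P^\delta_{\max}\ge1$ is the largest $\delta$-packing number of a set of successor beliefs. For $\kappa=1$, the bound (7) implies (8), whether or not $D$ is rounded up in (8). The exceptional case cannot be removed.

**Proposition 1.** Fix $d_{\max}\in(1,\sqrt2)$. For every sufficiently small $\gamma$, there are an instance satisfying Assumptions 1–5 and an $\epsilon$ for which (8) fails for all large even $N$. Moreover, no constant $\kappa>1/2$ makes (7) valid for all $\gamma<1/4$ and $d_{\max}<\sqrt2$.

The missing factor is already visible in the imported inequality [2, Theorem 1]. For an unweighted mean of fair signs, it gives a deviation $\lambda$ the exponential rate $\lambda^2$. The true rate is asymptotic to $\lambda^2/2$ as $\lambda\to0$.

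## 5 Discussion

Under Assumptions 1–5, merging enters the error only through the deterministic inequality (2). Theorem 1 therefore holds for any merging rule that satisfies (2) and is applied before the children are expanded. The number of retained children affects the running time but does not appear in (7).

Like [1], we do not treat resampling or a search stopped early, and $d_{\max}$ may grow exponentially with depth. Within the range $\gamma<1/4$, $d_{\max}<\sqrt2$, we have not determined exactly where (8) holds.

## References

[1] C. Wu, G. Yang, Z. Zhang, Y. Yu, D. Li, W. Liu, and J. Hao. Adaptive online packing-guided search for POMDPs. *NeurIPS*, 2021.

[2] M. H. Lim, C. J. Tomlin, and Z. N. Sunberg. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. *IJCAI*, 2020. arXiv:1910.04332.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

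[4] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[5] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

[6] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[7] D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.

[8] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, and Z. N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *Journal of Artificial Intelligence Research*, 77, 2023.

[9] E. Caduri Kalif and V. Indelman. Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173, 2026.

[10] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 72, 2010.

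[11] J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.

[12] P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9, 2000.

# Appendix

## A Theoretical Analysis

Write $M=d_{\max}$. By (1), $M\ge1$.

### A.1 Termination

Under Assumption 3, the bounds at the root cannot meet until every branch of positive weight has reached depth $D$. The terminal value is therefore given by (3), with leaf values in $[-V_{\max},V_{\max}]$.

Each expansion uses fresh random draws, and the states and observations it produces do not depend on the weights. We may thus sample them in advance on the complete tree, whose nodes have labels $(a_0,j_1,\dots,a_{d-1},j_d)$. Here $j_k$ names the particle that supplies the $k$-th observation. The AdaOPS tree is a subtree of it, and the order of exploration is irrelevant.

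### A.2 Convergence

*Proof of Lemma 1.* Use backward induction from $U_D=0$. Parts 1 and 3 pass through (6) because $w\mapsto w^o$ is linear, zero weights stay zero, and particles move independently. For part 2, each $Z(\cdot\mid s_i',a)$ integrates to one, so

$$\int\|w^o-(w')^o\|_1\,\mathrm do=\|w-w'\|_1.\tag{9}$$

Each expression inside the maximum in (6) is thus Lipschitz with constant $R_{\max}+\gamma V_{\max}=V_{\max}$, and so is the maximum. $\square$

**Lemma 2.** Let $z_0,\dots,z_D$ be a controlled Markov chain, and let $K_af(z)$ be the expectation of $f$ after taking action $a$ at $z$. Suppose that for $d<D$,

$$J_d=\max_a\{r_d(\cdot,a)+\gamma K_aJ_{d+1}\},\qquad J'_d=\max_a\{r'_d(\cdot,a)+\gamma K_aJ'_{d+1}\},$$

where all functions are bounded and $|J_D-J_D'|\le V_{\max}$. It suffices that these conditions hold almost surely along each fixed action sequence. Then, for all real $\beta$,

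$$e^{\beta(J_0-J_0')(z_0)}\le e^{|\beta|\gamma^DV_{\max}}\sum_{\mathbf a\in\mathcal A^D}\mathbb E_{\mathbf a}\exp\Big(\beta\sum_{d<D}\gamma^d(r_d-r'_d)(z_d,a_d)\Big),$$

where $\mathbb E_{\mathbf a}$ refers to the chain run from $z_0$ with the fixed actions $\mathbf a$.

*Proof.* A difference $\max_af_a-\max_af'_a$ lies between the smallest and the largest of the numbers $f_a-f'_a$. With Jensen's inequality, this gives

$$e^{\beta\gamma^d(J_d-J_d')}\le\sum_a e^{\beta\gamma^d(r_d-r_d')(\cdot,a)}\,K_a\,e^{\beta\gamma^{d+1}(J_{d+1}-J'_{d+1})}.$$

Iterate from $d=0$ to $D-1$. $\square$

*Proof of Theorem 1.*

**Step 1: $U$ is close to $V^*$.** Consider the chain whose state is a history $h$ together with $N$ trajectories $x^1,\dots,x^N$, with endpoints $\mathbf s$. It starts from the empty history and the root particles. Action $a$ extends each trajectory using $T$ and, independently, extends $h$ by $a$ and an observation $o\sim\Pr(\cdot\mid b_h,a)$.

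Give particle $i$ the unnormalized weight $w_i=W_h(x^i)/N$. A step of the chain replaces $w$ by $w^o/\Pr(o\mid b_h,a)$. By homogeneity, the last term of (6) is then $\gamma K_aU_{d+1}$. Observations with $\Pr(o\mid b_h,a)=0$ almost surely contribute nothing to that term, since $\mathbb E[\|w^o\|_1\mid h]=\Pr(o\mid b_h,a)$.

So Lemma 2 applies to $U_d(\mathbf s,w)$ and $V^*(b_h)$, with reward difference $\sum_iw_iR(s_i,a)-R(b_h,a)$. For fixed actions, the observations of this chain are independent of its trajectories. Condition on the observations. By (1), the discounted sum of reward differences is the centered average of the $N$ independent variables

$$\sum_{d<D}\gamma^d\,W_{h_d}(x^i_{0:d})\,R(x^i_d,a_d).$$

Since $W_{h_0}=1$, each is at most $(1-\gamma+\gamma M)V_{\max}$ in absolute value. Hence (4) gives

$$\mathbb Ee^{\beta(U_0(\bar b_0)-V^*(b_0))}\le|\mathcal A|^D\exp\Big(|\beta|\gamma^DV_{\max}+\frac{\beta^2\sigma_1^2}2\Big),\qquad\sigma_1=\frac{(1-\gamma+\gamma M)V_{\max}}{\sqrt N}.\tag{10}$$

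**Step 2: no weight is large.** Call a node *light* if $\max_iw_i\le2M/N$. Let $\Omega$ be the event that all AdaOPS nodes of depth less than $D$ are light. The root is always light.

Fix a label of depth $1\le d<D$ in the complete tree, with history $h$ and trajectories $x^i$. Given the trajectories, the observations in $h$ have a density. By Assumption 5 and Fubini's theorem, almost surely $L_h(x^i)\le Mp(h)<\infty$ for every $i$. If the label is an AdaOPS node, some $L_h(x^i)$ is positive. Then $p(h)>0$ and $w_i=W_h(x^i)/\sum_kW_h(x^k)$, so the node is light unless $\sum_kW_h(x^k)<N/2$.

Condition on the states and observations of the at most $d$ particles named in the label. This fixes $h$. If $p(h)>0$, the values $W_h(x^k)$ of the other particles are independent, lie in $[0,M]$ and have mean one. For $d<N/2$, (4) shows that their sum is below $N/2$ with probability at most

$$\exp\Big(-\frac{2(N/2-d)^2}{NM^2}\Big)\le e^{2d-N/(2M^2)}.$$

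For $d\ge N/2$ the right side exceeds one, so it is a valid bound in both cases. There are $(|\mathcal A|N)^d$ labels of depth $d$, and $2e^2<15$. Summing over $1\le d<D$ gives

$$\Pr(\Omega^c)\le(15|\mathcal A|N)^{D-1}e^{-N/(2M^2)}.\tag{11}$$

**Step 3: $\hat V$ is close to $U$.** Fix a node $v=(\mathbf s,w)$ of depth $d<D$ and an action $a$. With expectations taken over this expansion only, let

$$Y=\sum_jw_jU_{d+1}(\mathbf s',\bar w^{o_j}),\qquad \xi(v,a)=Y-\mathbb EY.$$

Since $\sum_jw_jZ(o\mid s_j',a)=\|w^o\|_1$, homogeneity gives

$$\mathbb E[Y\mid\mathbf s']=\int U_{d+1}(\mathbf s',w^o)\,\mathrm do=:F(\mathbf s').$$

Thus the last term of (6) is exactly $\gamma\,\mathbb EY$.

Given $\mathbf s'$, the terms of $Y$ are independent and bounded by $V_{\max}w_j$. Changing $s_i'$ changes $F$ by at most $2V_{\max}w_i$. Indeed, by Lemma 1 and (9), setting $w_i$ to zero moves $F$ by at most $V_{\max}w_i$ and removes its dependence on $s_i'$. Apply (4) to $Y$ given $\mathbf s'$, and then to $F$. At a light node this yields

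$$\mathbb Ee^{\beta\xi(v,a)}\le\exp\Big(\beta^2V_{\max}^2\sum_iw_i^2\Big)\le\exp\big(2\beta^2V_{\max}^2M/N\big).\tag{12}$$

Now hold the tree fixed, and consider the walk that moves from $v$ to $v_{a,j}$ with probability $w_j$ under action $a$. By (2) and Lemma 1, $Y$ is within $V_{\max}\delta$ of $K_aU_{d+1}(v)$. So (3) and (6) express $\hat V$ and $U$ as Bellman recursions for this walk, with a reward difference within $\gamma V_{\max}\delta$ of $\gamma\xi(v,a)$. Put $c=\gamma^DV_{\max}+\gamma V_{\max}\delta/(1-\gamma)$. Lemma 2 gives

$$\mathbb I_\Omega\,e^{\beta(\hat V(\bar b_0)-U_0(\bar b_0))}\le e^{|\beta|c}\sum_{\mathbf a}\mathbb E_{\mathbf a}\exp\Big(\beta\sum_{d<D}\gamma^{d+1}\xi(v_d,a_d)\,\mathbb I(v_d\text{ is light})\Big).$$

Average over the tree. For each $\mathbf a$, reveal an expansion only when the walk reaches it. The expansion at $v_d$ uses draws independent of everything revealed earlier, so (12) applies conditionally at each step. Therefore

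$$\mathbb E\big[\mathbb I_\Omega\,e^{\beta(\hat V(\bar b_0)-U_0(\bar b_0))}\big]\le|\mathcal A|^D\exp\Big(|\beta|c+\frac{\beta^2\sigma_2^2}2\Big),\qquad\sigma_2=2\gamma V_{\max}\sqrt{\frac M{(1-\gamma^2)N}}.\tag{13}$$

Apply (5) to (10) and (13). For every $u>0$, outside an event of probability at most $4|\mathcal A|^De^{-u}+\Pr(\Omega^c)$,

$$|\hat V(\bar b_0)-V^*(b_0)|\le2\gamma^DV_{\max}+\frac{\gamma V_{\max}\delta}{1-\gamma}+(\sigma_1+\sigma_2)\sqrt{2u}.\tag{14}$$

**Step 4: substituting the parameters.** Take $u=\kappa Nt_{\max}^2$ and $\theta=\lambda/V_{\max}$, so that $t_{\max}=\theta/M-1/\sqrt N$. We may assume $15|\mathcal A|N<e^u$, since otherwise (7) is vacuous. Then $u>1$, which forces $t_{\max}>0$. Hence $u\le\kappa N\theta^2/M^2$.

If $D=1$, then $\Omega$ is certain. If $D\ge2$, then $\epsilon<6V_{\max}\gamma^{D-1}$ gives

$$\theta\le2(1-\gamma)\gamma^{D-1}\le\tfrac2D\big(1-\tfrac1D\big)^{D-1}\le\tfrac1D.$$

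So $N/(2M^2)\ge D^2u/2\ge Du$, and (11) gives $\Pr(\Omega^c)\le e^{-u}$. Thus (14) fails with probability at most $5|\mathcal A|^De^{-u}$, which is within the allowance of (7).

The first two terms of (14) are each at most $\epsilon/3$. The third is at most $\sqrt{2\kappa}\,g(M)\lambda/(1-\gamma)$, where

$$g(M)=(1-\gamma)\Big(\gamma+\frac{1-\gamma}M\Big)+2\gamma\sqrt{\frac{1-\gamma}{(1+\gamma)M}}.$$

Since $\epsilon/3=(1+5\gamma/2)\lambda/(1-\gamma)$, it remains to check that $\sqrt{2\kappa}\,g(M)\le1+5\gamma/2$. The function $g$ is decreasing, so three evaluations suffice.

- If $\kappa=1/2$, use $g(1)\le1+\gamma$.
- If $\gamma\ge1/4$, use $\sqrt2\,g(1)\le1.42+0.78\gamma\le1+5\gamma/2$.
- If $M\ge\sqrt2$, use $\sqrt2\,g(\sqrt2)\le1+2^{5/4}\gamma\le1+5\gamma/2$. $\square$

### A.3 The Exceptional Range

This subsection is not needed for Theorem 1.

*Proof of Proposition 1.* Take one action, $R_{\max}=1$ and $\epsilon=6\gamma^2V_{\max}$. Then $D=2$ and $\delta=2\gamma(1-\gamma)$. Initialize all lower bounds to $-V_{\max}$.

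The state records the time and a number $y$, drawn afresh and uniformly from $[-1,1]$ at each step. The reward is $\operatorname{sgn}y$ at times 0 and 1, and it is $1$ afterwards. Thus $V^*(b_0)=\gamma^2V_{\max}$.

Observations lie in $[0,1]$. They are uniform except at time 1, when their density is $1+\phi(o)\operatorname{sgn}y$, with

$$\phi(o)=\begin{cases}-(1-\gamma)\delta,&o\le\gamma,\\ \gamma\delta,&o>\gamma.\end{cases}$$

This is a density because $\int\phi=0$ and $|\phi|\le1/2$. The importance weights are at most $1+\delta$, which is below $M$ for small $\gamma$.

Let $N$ be even. Let $E$ be the event that the $N$ signs at time 1 sum to zero and the first scanned observation is at most $\gamma$. The sum is zero with probability at least $1/(N+1)$. Given this, the first sign is still fair, so its observation is uniform. Hence $\Pr(E)\ge\gamma/(N+1)$.

On $E$, we have $\bar w_i^o=(1+\phi(o)\operatorname{sgn}y_i)/N$. These vectors are within $\delta$ of one another, so all branches merge into the first. Its mean reward is $-(1-\gamma)\delta$. Therefore

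$$\hat V(\bar b_0)=\bar r-\gamma(1-\gamma)\delta-\gamma^2V_{\max},$$

where $\bar r$ is the mean of the $N$ fair signs at time 0 and is independent of $E$. The error exceeds $\epsilon$ whenever $E$ holds and

$$-\bar r>q:=4\gamma^2V_{\max}-2\gamma^2(1-\gamma)^2.$$

For small $\gamma$ we have $0<q<1$. Stirling's formula gives $\Pr(-\bar r>q)=e^{-NI(q)+o(N)}$, where

$$I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).$$

So the failure probability is at least $e^{-NI(q)+o(N)}$. As $\gamma\to0$, we have $q\sim2\gamma^2$ and $I(q)\sim2\gamma^4$.

On the other hand, (8) would bound the failure probability by $e^{-N\theta^2/M^2+o(N)}$, where $\theta=\lambda/V_{\max}\sim2\gamma^2$. This rate is asymptotic to $4\gamma^4/M^2$, which exceeds $2\gamma^4$ because $M^2<2$. For each small fixed $\gamma$, the two bounds contradict each other for all large even $N$.

Given a constant $\kappa>1/2$, choose $1<M^2<\min(2,2\kappa)$. The same comparison, with rate $4\kappa\gamma^4/M^2$, contradicts (7). $\square$
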